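# NECESSARY AND SUFFICIENT CONDITIONS FOR SOLVABILITY OF SYMMETRIC MIXED VECTOR QUASI-EQUILIBRIUM PROBLEMS WITH BILINEAR COUPLING ON WEAKLY COMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the bounded bilinear couplings for which the symmetric mixed vector quasi-equilibrium problem is solvable on all weakly compact convex sets and for all convex data satisfying suitable weak continuity conditions. The strategy spaces are arbitrary Banach spaces. The payoff space is separable and reflexive, with a closed convex pointed generating cone whose interior may be empty. Efficient solutions always exist if and only if some strictly positive weighting of the two coupling terms has a weakly sequentially continuous sum. For reflexive strategy spaces, this means that a scalarization of the coupling is zero-sum up to a compact operator. For cones with interior points we also characterize the existence of weakly efficient and of approximate solutions. Applications include a characterization of the Dunford–Pettis property and a separately continuous two-person game on compact metric spaces that has no mixed $\varepsilon$-equilibrium for small $\varepsilon$.

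**Key words:** *symmetric mixed vector quasi-equilibrium problem, efficient solution, scalarization, weak compactness, Dunford–Pettis property*

**Mathematics Subject Classification:** *49J53, 90C29, 91A05, 46B20*

## 1 Introduction

The symmetric quasi-equilibrium problem of Noor and Oettli [20] describes two decision makers whose costs and feasible sets depend on each other's choices. Fu [10] formulated it for vector costs. Weak solutions were obtained in [9, 10] and strong solutions in [12]. Han, Gong and Huang [13] obtained efficient solutions, in particular for a mixed problem containing two operator terms. They scalarize by a strictly positive functional, a device that goes back to Shapley [22] for finite games. Their motivation comes from spaces such as $\ell^p$ and $L^p$, whose positive cones have no interior points.

The strategy sets in [13] are norm compact. In infinite dimensions this excludes balls, and in $L^p[0,1]$ it also excludes all nontrivial order intervals. The natural hypothesis is weak compactness. Fixed point arguments extend to weakly compact sets if the costs are jointly weakly continuous (see, for example, [4]), but even the inner product of an infinite-dimensional Hilbert space fails this requirement. Two questions arise. Which couplings between the players preserve existence on weakly compact sets? Can existence be guaranteed for a coupling that no fixed scalarization is able to handle?

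In this paper we answer both questions for bounded bilinear coupling terms $a,b:X\times Y\to Z$. Here $X$ and $Y$ are Banach spaces, and $Z$ is a separable reflexive space with a closed convex pointed generating cone $C$. Call a pair of functionals $(\lambda,\mu)$ *balancing* if $\lambda\circ a+\mu\circ b$ is weakly sequentially continuous. Write $C^*$ for the positive functionals and $C^\#$ for the strictly positive ones. Theorems 3.7–3.9 prove the following equivalences, where the data range over the class in Definition 2.1.

| For all data there exist | if and only if a balancing pair lies in |
|---|---|
| efficient solutions | $C^\#\times C^\#$ |
| weakly efficient solutions (when $\operatorname{int}C\ne\emptyset$) | $(C^*\setminus\{0\})\times(C^*\setminus\{0\})$ |
| $\varepsilon$-solutions for every $\varepsilon>0$ (when $\operatorname{int}C\ne\emptyset$) | $(C^*\times C^*)\setminus\{(0,0)\}$ |

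Thus, if any method guarantees efficient solutions for a given coupling, then a single scalarization, independent of the remaining data, already produces them.

The sufficiency proofs adapt known methods: the Nikaido–Isoda function [19], the treatment of quasi-variational inequalities in [3, Chapter 6], and semicontinuity of the sum of the payoffs as in [6, 21]. The main contribution is necessity, for which we know of no earlier counterpart. It rests on a game without approximate equilibria. Discontinuous games of this kind are known [5, 23], but here the payoffs must be separately continuous and must differ by a jointly continuous function. The drift along a ray in our example was suggested by the maps of Lin and Sternfeld [17]. We embed countably many games in the given coupling, together with auxiliary games that force an efficient solution to have a supporting functional. The last step uses the separation argument of Kreps [15] and Yan [24].

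Section 2 contains the problem and some lemmas. Section 3 proves the three characterizations. Section 4 applies them to Nash equilibria, to classical Banach spaces and to separately continuous games.

## 2 Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, $Z\neq\{0\}$ is a separable reflexive Banach space, and $C\subseteq Z$ is a closed convex pointed cone with $C-C=Z$. Examples are $\mathbb R^n$, $\ell^p$ and $L^p[0,1]$, $1<p<\infty$, with their usual cones. Put
$$C^*=\{\lambda\in Z^*:\lambda\ge0\text{ on }C\},\qquad C^\#=\{\lambda\in Z^*:\lambda>0\text{ on }C\setminus\{0\}\}.$$

Fix bounded linear operators $T:Y\to L(X,Z)$ and $K:X\to L(Y,Z)$, and write
$$a(x,y)=\langle Ty,x\rangle,\qquad b(x,y)=\langle Kx,y\rangle,\qquad \omega=(a,b).$$
Let $E\subseteq X$, $D\subseteq Y$, $S:E\times D\to2^E$, $H:E\times D\to2^D$ and $f,g:E\times D\to Z$ be given. Set $F=a+f$ and $G=b+g$. For this coupling, the symmetric mixed vector quasi-equilibrium problem (SMVQEP) of [13] asks for $(x_0,y_0)\in E\times D$ with
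$$\begin{cases}x_0\in S(x_0,y_0),& F(x,y_0)-F(x_0,y_0)\notin-\Omega,\quad\forall x\in S(x_0,y_0),\\ y_0\in H(x_0,y_0),& G(x_0,y)-G(x_0,y_0)\notin-\Omega,\quad\forall y\in H(x_0,y_0).\end{cases}$$
Such a point is an *efficient solution* if $\Omega=C\setminus\{0\}$, and a *weakly efficient solution* if $\Omega=\operatorname{int}C\neq\emptyset$. For fixed $e\in\operatorname{int}C$, it is an *$\varepsilon$-solution* if $\Omega=\varepsilon e+\operatorname{int}C$. We abbreviate $\lambda\circ f$ to $\lambda f$.

**Definition 2.1.** The data $(E,D,S,H,f,g)$ are *admissible* if the following hold.

(i) $E$ and $D$ are nonempty, convex and weakly compact.

(ii) $S$ and $H$ have nonempty convex values and weakly closed graphs. They are lower semicontinuous (l.s.c.) from the weak topology to the norm topology.

(iii) For each $\lambda\in C^*$, the functions $\lambda f$ and $\lambda g$ are weakly l.s.c. on $E\times D$. Moreover, $\lambda f$ is convex in $x$ and upper semicontinuous (u.s.c.) on $(E,\text{norm})\times(D,\text{weak})$, while $\lambda g$ is convex in $y$ and u.s.c. on $(E,\text{weak})\times(D,\text{norm})$.

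The data are *elementary* if (i) holds, $S\equiv E$, $H\equiv D$, and $f,g$ are affine in each variable and jointly continuous for the weak topologies of $E$, $D$ and $Z$.

Elementary data are admissible. Condition (iii) is preserved when a norm continuous $C$-convex function of a player's own variable is added to that player's cost.

**Definition 2.2.** A pair $(\lambda,\mu)\in Z^*\times Z^*$ is *balancing* if
$$\lambda a(u_n,v_n)+\mu b(u_n,v_n)\to0$$
for all weakly null sequences $(u_n)$ in $X$ and $(v_n)$ in $Y$.

**Remark 2.3.** By bilinearity, this is equivalent to weak sequential continuity of $\lambda a+\mu b$. If $X$ and $Y$ are reflexive, it is also equivalent to compactness of the operator $A:Y\to X^*$ defined by this form. Compactness is clearly sufficient. If $A$ is not compact, there are a weakly null sequence $(v_n)$ and unit vectors $x_n$ with $\inf_n\langle Av_n,x_n\rangle>0$. Pass to a subsequence with $x_n\rightharpoonup x$ and take $u_n=x_n-x$.

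We use the following classical results.

**Lemma 2.4.**

(a) (Eberlein–Šmulian; see [7]) *In a weakly compact subset of a Banach space, weakly sequentially closed sets are weakly closed. Hence weakly sequentially continuous real functions on it are weakly continuous.*

(b) ([8]) *Let $W$ be a nonempty compact convex set in a Hausdorff locally convex space. If $\Psi:W\times W\to\mathbb R$ is l.s.c. in its first variable, concave in its second, and zero on the diagonal, then $\Psi(w,\cdot)\le0$ for some $w\in W$.*

(c) (Kakutani–Fan–Glicksberg; see [11]) *For such a set $W$, every mapping $W\to2^W$ with closed graph and nonempty convex values has a fixed point.*

(d) ([18]) *An l.s.c. mapping from a compact Hausdorff space to the nonempty closed convex subsets of a Banach space has a continuous selection.*

(e) (Krein–Šmulian; see [2]) *There is a constant $M_0$ such that every $z\in Z$ admits $z^+\in C\cap(z+C)$ with $\|z^+\|\le M_0\|z\|$.*

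Choose a sequence $(\zeta_l)$ that is dense in the unit ball of $(Z\times Z)^*$, and put $|z|_w=\sum_l2^{-l}|\zeta_l(z)|$. This norm induces the weak topology on bounded subsets of $Z\times Z$. Define
$$\mathcal N=\{z\in Z\times Z:\ \omega(u_n,v_n)\rightharpoonup z\text{ for some weakly null sequences }(u_n),(v_n)\}.$$
The next lemma is analogous to the convexity of the joint essential numerical range [16].

**Lemma 2.5.** *The set $\mathcal N$ is a linear subspace. A pair is balancing if and only if it annihilates $\mathcal N$. If $\mathcal N\ne\{0\}$, then $X$ and $Y$ are infinite-dimensional.*

*Proof.* Clearly $\mathcal N$ is closed under scalar multiplication. Let $z,z'\in\mathcal N$ arise from $(u_n,v_n)$ and $(u'_n,v'_n)$. Choose $k_n\ge n$ with
$$|\omega(u_n,v'_{k_n})|_w+|\omega(u'_{k_n},v_n)|_w<1/n.$$
Then $\omega(u_n+u'_{k_n},v_n+v'_{k_n})\rightharpoonup z+z'$. The second assertion holds because every bounded sequence in $Z\times Z$ has a weakly convergent subsequence. The third holds because weakly null sequences in finite dimensions are norm null. □

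**Lemma 2.6.** *If no balancing pair lies in $C^\#\times C^\#$, then there are $(c,d)\in(C\times C)\setminus\{0\}$, $\bar z\in C$ and $(c_k,d_k)\in\mathcal N$ such that*
$$c_k-c+\bar z/k\in C,\qquad d_k-d+\bar z/k\in C,\qquad k\ge1.\tag{2.1}$$

*Proof.* Let $L$ be the closure of the convex cone $\mathcal N-(C\times C)$, and suppose that $L\cap(C\times C)=\{0\}$. For each nonzero $z\in C\times C$ there is a functional of norm one that is positive at $z$ and nonpositive on $L$. It vanishes on $\mathcal N$ and is nonnegative on $C\times C$. By the Lindelöf property, countably many such functionals $\ell_n$ suffice for all $z$. Then $\sum2^{-n}\ell_n$ is a balancing pair in $C^\#\times C^\#$, a contradiction.

Hence there is a nonzero $(c,d)\in L\cap(C\times C)$. Choose $(c_k,d_k)\in\mathcal N$ and vectors $z_k,z_k'$ of norm at most $2^{-k}$ such that $c_k-c+z_k\in C$ and $d_k-d+z'_k\in C$. By Lemma 2.4(e), the series $\bar z=\sum_k k\,(z_k^++(z'_k)^+)$ converges, and its sum satisfies (2.1). □

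The first paragraph of this proof, applied with $a=b=0$, also shows that $C^\#\ne\emptyset$.

## 3 Existence and Nonexistence Theorems

### 3.1 Existence under a balancing pair

In this subsection the data are admissible and $W=E\times D$ carries the weak topology.

**Lemma 3.1.** *If $(\lambda,\mu)\in C^*\times C^*$ is balancing, then there is $(x_0,y_0)\in W$ such that $x_0$ minimizes $\lambda F(\cdot,y_0)$ on $S(x_0,y_0)$ and $y_0$ minimizes $\mu G(x_0,\cdot)$ on $H(x_0,y_0)$.*

*Proof.* For $w=(x,y)$ and $w'=(x',y')$, put $Q(w)=S(w)\times H(w)$ and
$$\Phi(w,w')=\lambda F(x,y)+\mu G(x,y)-\lambda F(x',y)-\mu G(x,y').$$
By Lemma 2.4(a), $\lambda a+\mu b$ is continuous on $W$. A bounded bilinear form is continuous on bounded sets when one variable has the norm topology and the other has the weak topology. Therefore $\Phi$ is l.s.c. on $(W,\text{weak})\times(W,\text{norm})$. It is concave in $w'$ and vanishes on the diagonal.

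The set $O_0=\{w:\Phi(w,w')>0\text{ for some }w'\in Q(w)\}$ is open, since $Q$ is l.s.c. For $\ell\in(X\times Y)^*$, the set $O_\ell=\{w:\ell(w)>\max\ell(Q(w))\}$ is open, since $Q$ has compact graph.

Suppose that these sets cover $W$. Take a partition of unity $\vartheta_0,\dots,\vartheta_n$ subordinate to a finite subcover $O_0,O_{\ell_1},\dots,O_{\ell_n}$, and put
$$\Psi(w,w')=\vartheta_0(w)\Phi(w,w')+\sum_{i=1}^n\vartheta_i(w)\ell_i(w-w').$$
Given $w$, choose $w'\in Q(w)$, with $\Phi(w,w')>0$ if $\vartheta_0(w)>0$. Then $\Psi(w,w')>0$. This contradicts Lemma 2.4(b).

So some $w_0$ lies in none of the sets. By separation $w_0\in Q(w_0)$, and $\Phi(w_0,\cdot)\le0$ on $Q(w_0)$. Evaluating at $(x,y_0)$ and $(x_0,y)$ completes the proof. □

**Lemma 3.2.** *Let $e\in\operatorname{int}C$ and $\lambda\in C^*\setminus\{0\}$. If $(\lambda,0)$ or $(0,\lambda)$ is balancing, then an $\varepsilon$-solution exists for every $\varepsilon>0$.*

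*Proof.* By symmetry assume that $(\lambda,0)$ is balancing, and normalize $\lambda(e)=1$. Then $\lambda F$ is l.s.c. on $W$, and so is
$$v(w)=\min_{x'\in S(w)}\lambda F(x',y),\qquad w=(x,y).$$
The inequality $\lambda F(x',y)<v(w)+\varepsilon$ defines an open subset of $W\times(E,\text{norm})$. Hence its solutions $x'\in S(w)$ form an l.s.c. mapping with nonempty convex values. Applying Lemma 2.4(d) to its closure gives a weak-to-norm continuous map $s$ with
$$s(w)\in S(w),\qquad\lambda F(s(w),y)\le v(w)+\varepsilon.$$

The function $(w,y')\mapsto\lambda G(s(w),y')$ is l.s.c. on $W\times(D,\text{weak})$ and u.s.c. on $W\times(D,\text{norm})$. By the second property and the lower semicontinuity of $H$, its minimum over $H(w)$ is u.s.c. in $w$. By the first property and the closedness of the graph of $H$, the set $B(w)$ of minimizers has weakly closed graph. It is nonempty and convex.

By Lemma 2.4(c), the mapping $w\mapsto\{s(w)\}\times B(w)$ has a fixed point. This point is an $\varepsilon$-solution, because $\lambda<0$ on $-\operatorname{int}C$. □

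### 3.2 Scalar games without equilibria

Let $A$ and $B$ be nonempty compact metric spaces. A *kernel* on $A\times B$ is a function
$$\kappa(s,t)=\sum_{j\ge1}\alpha_j(s)\beta_j(t),$$
where $\alpha_j$ and $\beta_j$ are continuous and the functions $\sum_j|\alpha_j|$ and $\sum_j|\beta_j|$ are bounded. Every kernel is bounded, Borel and separately continuous.

A *model* $\Gamma=(A,B,\kappa,\varphi,\psi)$ consists of a kernel and two continuous real functions on $A\times B$. For $\theta\in\mathbb R^2$, let $\Gamma(\theta)$ be the game in which the two players maximize the expectations of $\theta_1\kappa+\varphi$ and $\theta_2\kappa+\psi$. They choose from the sets $\mathcal P(A)$ and $\mathcal P(B)$ of Borel probability measures, which carry the weak\* topology. An $\varepsilon$-equilibrium is a pair at which neither player can gain more than $\varepsilon$ by deviating.

**Theorem 3.3.** *There are a model $\Gamma_1$ and $\varepsilon_0>0$ such that $\Gamma_1(1,1)$ has no $\varepsilon_0$-equilibrium.*

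*Proof.* **Step 1: the game.** Choose a smooth even function $\Lambda:\mathbb R\to[0,1]$, nonincreasing on $[0,\infty)$, with $\Lambda(r)=1-r^2$ for $|r|\le1/2$ and $\Lambda(r)=0$ for $|r|\ge1$. Put
$$L=\max|\Lambda''|\ge2,\qquad\gamma=\frac1{1024(L+2)},\qquad m_0=1-\gamma.$$
Identify $[0,\infty)$ with the spiral $\{(\exp(-s),\cos s,\sin s):s\ge0\}$. Its closure $M$ is obtained by adding a circle at infinity. The function $\sin(t-s)$ extends continuously to $M\times M$. If $s$ or $t$ is at infinity, set $|s-t|=\infty$ and $\Lambda(s-t)=0$.

Player 1 chooses $(s,m)\in A=M\times[0,1]$. Player 2 chooses $t\in B=M\cup\{*\}$, where $*$ is an extra isolated point that is read as $0$ in all differences. Define
$$\kappa=m\Lambda(s-t),\qquad\varphi=-\frac{m^2}2,\qquad\psi=(m-m_0)\sin(t-s)+\frac3\gamma\max\{m_0-m,0\}\,\mathbf 1_{\{t=*\}}.\tag{3.1}$$
Both players gain from being close to each other. Player 2 prefers to be slightly ahead when $m>m_0$ and slightly behind when $m<m_0$.

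We check that $\kappa$ is a kernel. Let $\chi_n(s)=\max\{1-|s-n|,0\}$. Let $\tilde\chi_n$ be continuous with values in $[0,1]$, equal to $1$ on $[n-2,n+2]$ and to $0$ outside $[n-3,n+3]$. On $[-4,4]$ we have a Fourier expansion $\Lambda(r)=\sum_{l\ge0}\Lambda_l\cos(\pi lr/4)$, and $\sum_l|\Lambda_l|^{1/2}<\infty$ by smoothness. Thus
$$\kappa=\sum_{n,l\ge0}m\,\chi_n(s)\,\tilde\chi_n(t)\,\Lambda_l\cos\frac{\pi l(s-t)}4.$$
Expand the cosine of the difference and assign a factor $|\Lambda_l|^{1/2}$ to each side. The resulting functions vanish near infinity, so they are continuous on $A$ and $B$. Their absolute sums are bounded.

**Step 2: concentration of the first player.** Suppose that $(p_n,q_n)$ are $\varepsilon_n$-equilibria with $\varepsilon_n\to0$. Put
$$h_n(s)=\int\Lambda(s-t)\,dq_n(t),\qquad I_n=\max_M h_n=h_n(s_n).$$
We may assume that $I_n\to I\in[0,1]$. Let $\delta=I-m_0$. The best payoff of player 1 against $q_n$ is $I_n^2/2$, so
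$$\int\Big[\tfrac12(I_n-m)^2+m\big(I_n-h_n(s)\big)\Big]dp_n\le\varepsilon_n.\tag{3.2}$$
In particular, $m\to I$ in $p_n$-probability.

Suppose that $\delta\le-\gamma$. Then $*$ is better for player 2 than any point of $M$ by at least
$$3|\delta|/\gamma-1-2|\delta|-o(1)\ge1-o(1).$$
Hence $q_n(\{*\})\to1$, so $I=1$ and $\delta=\gamma$, a contradiction. Therefore $|\delta|\le\gamma$ and $I>1-2\gamma$.

For large $n$ we have $I_n>1-2\gamma$, the point $s_n$ is finite, and
$$q_n\{t:|t-s_n|>1/8\}\le64(1-I_n)\le128\gamma\le1/32.$$
For $|s-s_n|\le3/8$ this gives $h_n''(s)\le-2+128\gamma(L+2)\le-1$. For all other $s$ it gives $h_n(s)\le15/16+1/32$. Since $s_n$ maximizes $h_n$ on $[0,\infty)$, we obtain
$$I_n-h_n(s)\ge\tfrac1{64}\min\{1,|s-s_n|^2\},\qquad s\in M.\tag{3.3}$$
By (3.2) and (3.3), $|s-s_n|\to0$ in $p_n$-probability.

**Step 3: concentration of the second player.** Put $U(r)=I\Lambda(r)+\delta\sin r$. By Step 2, the payoff of $t$ against $p_n$ is, uniformly in $t\in B$,
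$$U(t-s_n)+\frac3\gamma\max\{-\delta,0\}\,\mathbf 1_{\{t=*\}}+o(1).\tag{3.4}$$
On $[-1/2,1/2]$ we have $U''\le-1$. For $|r|\ge1/2$, and also at infinity, $U\le3I/4+\gamma<U(0)-1/8$. So $U$ has a unique maximizer $\tau\in(-1/2,1/2)$. Since $U'(0)=\delta$, the numbers $\tau$ and $\delta$ have the same sign. With $t_n=\max\{s_n+\tau,0\}$, these estimates give
$$U(t_n-s_n)-U(t-s_n)\ge\tfrac18\min\{1,|t-t_n|^2\},\qquad t\in M.$$
As $q_n$ is an $\varepsilon_n$-best reply, it follows that
$$\int_M\min\{1,|t-t_n|^2\}\,dq_n(t)\to0.\tag{3.5}$$

**Step 4: the contradiction.** Suppose first that $\delta\ge0$. The middle term of (3.4) vanishes, so (3.5) holds with $B$ in place of $M$. Hence $h_n(s)=\Lambda(s-t_n)+o(1)$ uniformly in $s$, and $I=1$. Then $\delta=\gamma$, $\tau>0$ and $t_n=s_n+\tau$. This gives $I=\lim h_n(s_n)=\Lambda(\tau)<1$, a contradiction.

Suppose now that $\delta<0$. Then $\tau<0$ and $0\le t_n\le s_n$. With $\pi_n=q_n(\{*\})$, (3.5) gives, uniformly in $s$,
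$$h_n(s)=(1-\pi_n)\Lambda(s-t_n)+\pi_n\Lambda(s)+o(1).$$
By the monotonicity of $\Lambda$ we have $h_n(t_n)\ge h_n(s_n)-o(1)$. Now (3.3) shows that $s_n-t_n=\min\{|\tau|,s_n\}$ tends to $0$. Hence $s_n,t_n\to0$ and $I=1$, which contradicts $\delta<0$. □

**Lemma 3.4.** *There is a countable family $\mathcal G$ of models with the following property. Let $\Theta$ be a $\mathbb Q$-linear subspace of $\mathbb R^2$, and suppose that $\Gamma(\theta)$ has an equilibrium for all $\Gamma\in\mathcal G$ and $\theta\in\Theta$. Then there is $\tau>0$ such that $\theta_1+\tau\theta_2=0$ for all $\theta\in\Theta$.*

*Proof.* We first define a model $\Gamma_0$. Let $A=[0,1]$. Let $B$ be the one-point compactification of $\mathbb N$ together with an extra isolated point $*$. For $j\ge1$ put $\alpha_j(s)=\chi_j(1/s)$, $\alpha_j(0)=0$ and $\beta_j=\mathbf 1_{\{j\}}$, with $\chi_j$ as above. Let
$$\kappa=\sum_j\alpha_j\beta_j,\qquad\varphi(s,t)=-\big(s-\mathbf 1_{\{t=*\}}\big)^2,\qquad\psi(s,t)=\mathbf 1_{\{t=*\}}.$$
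Suppose that $(p,q)$ is an equilibrium of $\Gamma_0(0,\theta_2)$ with $\theta_2>2$. Then $p$ is the point mass at $s=q(\{*\})$. If $s>0$, some $j$ pays player 2 at least $\theta_2/2>1$, so $q(\{*\})=0$. If $s=0$, the only best reply is $*$, so $q(\{*\})=1$. Both cases are contradictory.

Let $\mathcal G$ consist of the models obtained from $\Gamma_1$, from $\Gamma_0$, and from $\Gamma_0$ with the players exchanged, by multiplying $\varphi$ and $\psi$ by positive rationals $r_1$ and $r_2$. This has the same effect on equilibria as replacing $\theta$ by $(\theta_1/r_1,\theta_2/r_2)$. By Theorem 3.3 and the boundedness of the kernel, $\Gamma_1(\theta)$ has no equilibrium for $\theta$ near $(1,1)$. Thus for each $\theta\in\mathbb R^2_+\setminus\{0\}$ there is $\Gamma\in\mathcal G$ such that $\Gamma(\theta)$ has no equilibrium.

Consequently $\Theta\cap\mathbb R_+^2=\{0\}$. If $\Theta$ contained two vectors independent over $\mathbb R$, it would be dense. So it lies in a line. Since $\Theta=-\Theta$, the coordinates of any nonzero element are nonzero and of opposite signs. □

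### 3.3 Realization of games in a given coupling

Let $\mathbb B$ be the closed unit ball of $\ell^1$ with the compact topology of coordinatewise convergence. Elements of $\mathbb B^{\mathbb N}$ are written $\xi=(\xi^k)_k$, and $\langle\xi^k,\eta^k\rangle=\sum_j\xi^k_j\eta^k_j$.

**Lemma 3.5.** *Let $X$ and $Y$ be infinite-dimensional and let $n_k\in\mathcal N$, $k\geq1$. There are numbers $r_k>0$ with $\sum r_k\|n_k\|<\infty$ such that, for every $\delta>0$, there are affine maps $J:\mathbb B^{\mathbb N}\to X$ and $J':\mathbb B^{\mathbb N}\to Y$ with the following properties.*

(i) *$J$ and $J'$ are continuous into the weak topologies. Each coordinate of $\xi$ is a bounded linear functional of $J\xi$, and likewise for $J'$.*

(ii) *The map*
$$R(\xi,\eta)=\omega(J\xi,J'\eta)+\sum_kr_k\langle\xi^k,\eta^k\rangle n_k$$
*is continuous into the weak topology of $Z\times Z$, and $|R|_w\le3\delta$.*

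*Proof.* Since $-n_k\in\mathcal N$, scaling gives $r_k>0$ and weakly null sequences $(u^k_m)_m$ and $(v^k_m)_m$ of norm at most $2^{-k}$ with $\omega(u^k_m,v^k_m)\rightharpoonup-r_kn_k$. In particular $r_k\|n_k\|\le4^{-k}\|\omega\|$.

Enumerate $\mathbb N^2$ as $(k(i),j(i))$, $i\ge1$. We construct vectors $u_i\in X$, $v_i\in Y$, functionals $u_i^*\in X^*$, $v_i^*\in Y^*$ and integers $m_i\ge i$ such that
$$u_i^*(u_l)=v_i^*(v_l)=\mathbf 1_{\{i=l\}},\tag{3.6}$$
$$\|u_i-u^{k(i)}_{m_i}\|\le2^{-i},\qquad\|v_i-v^{k(i)}_{m_i}\|\le2^{-i},\tag{3.7}$$
$$\big|\omega(u_i,v_l)+\mathbf 1_{\{i=l\}}r_{k(i)}n_{k(i)}\big|_w\le\delta\,2^{-\max\{i,l\}}.\tag{3.8}$$
Suppose that this has been done for indices below $i$, and let $k=k(i)$. The vectors
$$\tilde u_m=u^k_m-\sum_{l<i}u_l^*(u^k_m)u_l$$
lie in the nonzero subspace $\bigcap_{l<i}\ker u_l^*$. If $\tilde u_m=0$, replace it by a vector of norm $1/m$ in that subspace. Then $\|\tilde u_m-u_m^k\|\to0$. Define $\tilde v_m$ in the same way. For $l<i$, both $\omega(\tilde u_m,v_l)$ and $\omega(u_l,\tilde v_m)$ tend weakly to $0$, while $\omega(\tilde u_m,\tilde v_m)\rightharpoonup-r_kn_k$. Hence $u_i=\tilde u_m$ and $v_i=\tilde v_m$ satisfy (3.7) and (3.8) for large $m$. Neither lies in the span of its predecessors, so the Hahn–Banach theorem supplies $u_i^*$ and $v_i^*$.

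Write $\xi_i=\xi^{k(i)}_{j(i)}$, and put $J\xi=\sum_i\xi_iu_i$ and $J'\eta=\sum_i\eta_iv_i$. By (3.7), $\sum_i|\xi_i|\|u_i\|\le2$. By (3.6), $\xi_i=u_i^*(J\xi)$. For $x^*\in X^*$,
$$\sum_{i>n}|\xi_i|\,|x^*(u_i)|\le2^{-n}\|x^*\|+\sum_k\sup_{m>n}|x^*(u^k_m)|.$$
The right side is independent of $\xi$ and tends to $0$ by dominated convergence. The same holds for $J'$, which proves (i).

Finally,
$$R(\xi,\eta)=\sum_{i,l}\xi_i\eta_l\big(\omega(u_i,v_l)+\mathbf 1_{\{i=l\}}r_{k(i)}n_{k(i)}\big).$$
Since $\sum_{i,l}2^{-\max\{i,l\}}=3$, (3.8) shows that this series converges uniformly in $|\cdot|_w$ and that $|R|_w\le3\delta$. As $R$ is norm bounded, (ii) follows. □

A *block* consists of nonempty compact metric spaces $A$ and $B$, a kernel $\kappa$ on $A\times B$, a point $(c,d)\in\mathcal N$, and continuous maps $\varphi,\psi:A\times B\to Z$. Its vector *payoffs* are $\kappa c+\varphi$ and $\kappa d+\psi$.

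**Lemma 3.6.** *Let $X$ and $Y$ be infinite-dimensional, and let at most countably many blocks, indexed by $k$, be given. There are numbers $t_k>0$, elementary data, and affine identifications $E=\prod_k\mathcal P(A_k)$ and $D=\prod_k\mathcal P(B_k)$ such that*
$$\begin{aligned}-F(p,q)&=\sum_kt_k\iint(\kappa_kc_k+\varphi_k)\,dp_k\,dq_k,\\-G(p,q)&=\sum_kt_k\iint(\kappa_kd_k+\psi_k)\,dp_k\,dq_k.\end{aligned}\tag{3.9}$$

*Proof.* After adding one-point blocks with zero payoffs, we may index the blocks by $\mathbb N$. Apply Lemma 3.5 to the sequence $0,(c_1,d_1),0,(c_2,d_2),\dots$. For $\kappa_k=\sum_j\alpha_{kj}\beta_{kj}$, put
$$\xi^{2k}=s_k\Big(\int\alpha_{kj}\,dp_k\Big)_j,\qquad\eta^{2k}=s_k\Big(\int\beta_{kj}\,dq_k\Big)_j,\qquad t_k=r_{2k}s_k^2.$$
Here $s_k>0$ is so small that these vectors always lie in $\mathbb B$ and $t_k\sup\|(\varphi_k,\psi_k)\|\le2^{-k}$. Put $\xi^{2k-1}=(2^{-j}\int h_{kj}\,dp_k)_j$, where $(h_{kj})_j$ is dense in the unit ball of the continuous functions on $A_k$. Define $\eta^{2k-1}$ similarly.

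The maps $p\mapsto J\xi$ and $q\mapsto J'\eta$ are affine, injective and weakly continuous. Hence they are homeomorphisms onto weakly compact convex sets $E$ and $D$. Define
$$(f,g)=-R(\xi,\eta)-\sum_kt_k\iint(\varphi_k,\psi_k)\,dp_k\,dq_k.$$
These data are elementary. Since $r_{2k}\langle\xi^{2k},\eta^{2k}\rangle=t_k\iint\kappa_k\,dp_k\,dq_k$, formula (3.9) follows. □

### 3.4 The characterizations

**Theorem 3.7.** *The following statements are equivalent.*

(i) *(SMVQEP) has an efficient solution for all admissible data.*

(ii) *(SMVQEP) has an efficient solution for all elementary data.*

(iii) *There is a balancing pair in $C^\#\times C^\#$.*

*Proof.* Under (iii), the point given by Lemma 3.1 is an efficient solution, because $\lambda$ and $\mu$ are negative on $-C\setminus\{0\}$. So (iii) implies (i), and (i) implies (ii).

Suppose that (ii) holds and (iii) fails. Since $C^\#\neq\emptyset$, we have $\mathcal N\ne\{0\}$, so $X$ and $Y$ are infinite-dimensional. Take $c,d,\bar z,c_k,d_k$ from Lemma 2.6 and fix $e\in C\setminus\{0\}$. Let $Z_0$ be the countable set of all these vectors, including $e$, and let $V$ be its linear span. Let $\mathcal N_0$ be the $\mathbb Q$-linear span of the pairs $(c_k,d_k)$. We use three kinds of blocks.

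(a) For each $(A,B,\kappa,\varphi,\psi)\in\mathcal G$ and $(c',d')\in\mathcal N_0$, take the block with payoffs $\kappa c'+\varphi e$ and $\kappa d'+\psi e$.

(b) For each $z\in Z_0$, take the block with $s\in A=\{0,1\}$, $t\in B=[0,1]$, zero kernel, and payoffs
$$s\big((1-2t)e+t(1-t)z\big)\qquad\text{and}\qquad-(t-s)^2e.$$

(c) Take the blocks in (b) with the players exchanged.

By (ii), the data given by Lemma 3.6 have an efficient solution. At this solution, neither player can change their own payoff, $-F$ or $-G$, by an element of $C\setminus\{0\}$.

We first construct supporting functionals on $V$. In the block (b) belonging to $z$, let $t$ be the probability that player 1 assigns to $s=1$. Player 2 must use the point mass at $t$, since otherwise that player could gain a positive multiple of $e$. If $t=0$ or $t=1$, player 1 gains a positive multiple of $e$ by switching. Hence $0<t<1$. By deviating in this block alone, player 1 can therefore change the payoff by any sufficiently small real multiple of
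$$z-\rho_ze,\qquad\rho_z=\frac{2t-1}{t(1-t)}.$$

Let $V_1$ be the linear span of these vectors for $z\in Z_0$. Each element of $V_1$ involves only finitely many blocks, so all its sufficiently small multiples are attainable changes of payoff. Thus $V_1\cap C=\{0\}$, and consequently $V=V_1\oplus\mathbb Re$. Let $\rho$ be the linear functional on $V$ with kernel $V_1$ and $\rho(e)=1$. We do not claim that it is continuous.

The functional $\rho$ is strictly positive on $(V\cap C)\setminus\{0\}$. Indeed, if $z$ belongs to this set and $\rho(z)\le0$, then $z-\rho(z)e$ is a nonzero element of $V_1\cap C$. In the same way, the blocks (c) give a linear functional $\sigma$ on $V$ for player 2, with $\sigma(e)=1$ and $\sigma>0$ on $(V\cap C)\setminus\{0\}$.

Next, we claim that the strategies used in the block (a) indexed by $\Gamma$ and $(c',d')$ form an equilibrium of $\Gamma(\rho(c'),\sigma(d'))$. Otherwise one of the players, say the first, has a deviation in this block that changes the payoff by some $z\in V$ with $\rho(z)>0$. Carry out a small fraction $r>0$ of this deviation. At the same time, use the blocks (b) to add $-r(z-\rho(z)e)\in V_1$. The total change is $r\rho(z)e\in C\setminus\{0\}$, which is impossible.

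Lemma 3.4 now applies to $\Theta=\{(\rho(c'),\sigma(d')):(c',d')\in\mathcal N_0\}$. It gives $\tau>0$ with $\rho(c_k)+\tau\sigma(d_k)=0$ for all $k$. Applying $\rho$ and $\sigma$ to (2.1), we get
$$0<\rho(c)+\tau\sigma(d)\le\frac{\rho(\bar z)+\tau\sigma(\bar z)}k\qquad\text{for all }k,$$
a contradiction. □

**Theorem 3.8.** *Let $\operatorname{int}C\ne\emptyset$. The following statements are equivalent.*

(i) *(SMVQEP) has a weakly efficient solution for all admissible data.*

(ii) *(SMVQEP) has a weakly efficient solution for all elementary data.*

(iii) *There is a balancing pair in $(C^*\setminus\{0\})\times(C^*\setminus\{0\})$.*

*Proof.* By Lemma 3.1, (iii) implies (i), and (i) implies (ii).

Assume (ii). We may suppose that $\mathcal N\ne\{0\}$, since otherwise every pair is balancing. Fix $e\in\operatorname{int}C$ and a countable norm dense $\mathbb Q$-linear subspace $\mathcal N_0$ of $\mathcal N$. Apply Lemma 3.6 to the blocks of type (a) in the preceding proof, and let $(p,q)$ be a weakly efficient solution.

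The convex set $F(E,q)-F(p,q)$ contains $0$ and misses $-\operatorname{int}C$. By separation, $p$ minimizes $\lambda F(\cdot,q)$ for some $\lambda\in C^*$ with $\lambda(e)=1$. Likewise $q$ minimizes $\mu G(p,\cdot)$ for some $\mu\in C^*$ with $\mu(e)=1$. By (3.9), the game $\Gamma(\lambda(c'),\mu(d'))$ has an equilibrium for all $\Gamma\in\mathcal G$ and $(c',d')\in\mathcal N_0$. Lemma 3.4 gives $\tau>0$ such that $(\lambda,\tau\mu)$ annihilates $\mathcal N_0$, and hence $\mathcal N$. This pair is balancing by Lemma 2.5. □

**Theorem 3.9.** *Let $e\in\operatorname{int}C$. The following statements are equivalent.*

(i) *(SMVQEP) has an $\varepsilon$-solution for all admissible data and all $\varepsilon>0$.*

(ii) *(SMVQEP) has an $\varepsilon$-solution for all elementary data and all $\varepsilon>0$.*

(iii) *There is a balancing pair in $(C^*\times C^*)\setminus\{(0,0)\}$.*

*Proof.* By Lemmas 3.1 and 3.2, (iii) implies (i), and (i) implies (ii).

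If (iii) fails, then by separation $\mathcal N$ contains a point $(c,d)\in\operatorname{int}C\times\operatorname{int}C$. Apply Lemma 3.6 to the single block with payoffs $(\kappa+\varphi)c$ and $(\kappa+\psi)d$, where $\kappa,\varphi,\psi$ are given by (3.1). By Theorem 3.3, at every point of $E\times D$ either player 1 can gain $rc$ or player 2 can gain $rd$, for some $r>t_1\varepsilon_0$. Choose $\varepsilon>0$ such that $t_1\varepsilon_0c-\varepsilon e$ and $t_1\varepsilon_0d-\varepsilon e$ lie in $\operatorname{int}C$. Then there is no $\varepsilon$-solution. □

The first example below shows that the three conditions differ. The second concerns a cone with empty interior.

**Example 3.10.** Let $X=Y=\ell^2$.

(i) Let $C=\mathbb R^2_+$ and $a=b=(\langle x,y\rangle,0)$. A pair is balancing exactly when $\lambda_1+\mu_1=0$. Weakly efficient solutions exist for all admissible data, but efficient solutions need not exist.

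(ii) Let $C=\mathbb R_+$, $a=0$ and $b=\langle x,y\rangle$. Then $\varepsilon$-solutions exist for all admissible data, but exact solutions need not exist.

(iii) Let $C=\mathbb R_+$ and $a=b=\langle x,y\rangle$. Then even $\varepsilon$-solutions need not exist.

**Example 3.11.** Let $X=Y$ be the Hilbert sum of countably many copies of $\ell^2$. Let $Z=\ell^p$, $1<p<\infty$, with its usual cone and unit vectors $e_j$. Put
$$a(x,y)=b(x,y)=\sum_{j\ge1}\langle x^j,y^j\rangle(e_j-e_{j+1}).$$
Testing with an orthonormal sequence in the $j$-th summand shows that a balancing pair satisfies $\lambda_j+\mu_j=\lambda_{j+1}+\mu_{j+1}$ for all $j$. Thus $\lambda+\mu=0$, and some elementary data have no efficient solution.

This happens although the coordinates of the coupling always sum to zero. If the sum is restricted to $j<n$, then $\lambda=\mu$ can be chosen strictly positive and constant on the first $n$ coordinates. Every such truncation therefore has efficient solutions for all admissible data.

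## 4 Applications

### 4.1 Nash equilibria of games with bilinear coupling

Let $Z=\mathbb R$, $C=\mathbb R_+$ and $e=1$. Efficient solutions are then the Nash equilibria of the constrained game with costs $a+f$ and $b+g$.

**Theorem 4.1.** *Let $a$ and $b$ be bounded bilinear forms on $X\times Y$.*

(i) *An equilibrium exists for all admissible data if and only if $\lambda a+\mu b$ is weakly sequentially continuous for some $\lambda,\mu>0$.*

(ii) *An $\varepsilon$-equilibrium exists for all admissible data and all $\varepsilon>0$ if and only if the same holds for some $\lambda,\mu\ge0$, not both zero.*

(iii) *If the condition in (ii) fails, there is a counterexample with $S\equiv E$ and $H\equiv D$ in which $f$ and $g$ are bounded bilinear forms of rank at most three.*

*Proof.* Parts (i) and (ii) are cases of Theorems 3.7 and 3.9.

For (iii), take $(c,d)\in\mathcal N$ with $c,d>0$, and apply Lemma 3.5 to the sequence $0,(c,d),0,0,\dots$. Define $\xi^2$, $\eta^2$ and $t_1$ from the kernel in (3.1), as in Lemma 3.6. In (3.1), $\varphi$ is a product of a continuous function on $A$ and one on $B$, and $\psi$ is a sum of three such products. Use small multiples of the integrals of these factors as the first four coordinates of $\xi^1$ and $\eta^1$. Set all other coordinates equal to zero, and let $E$ and $D$ be the resulting images of $\mathcal P(A)$ and $\mathcal P(B)$.

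By Lemma 3.5(i), the expectations of $-t_1c\varphi$ and $-t_1d\psi$ are given on $E\times D$ by bounded bilinear forms $f$ and $g$ of rank at most three. Then
$$(a+f,b+g)=-t_1\iint\big(c(\kappa+\varphi),\,d(\kappa+\psi)\big)\,dp\,dq+R.$$
The number $t_1$ does not depend on $\delta$. We may therefore make both components of $R$ smaller in absolute value than $\varepsilon=t_1\varepsilon_0\min\{c,d\}/4$. By Theorem 3.3 there is no $\varepsilon$-equilibrium. □

### 4.2 Spaces in which every bilinear coupling is allowed

Recall that $X$ has the *Dunford–Pettis property* if $x_n^*(x_n)\to0$ whenever $(x_n)$ and $(x_n^*)$ are weakly null in $X$ and $X^*$.

**Theorem 4.2.** *Let $Z$ and $C$ be as in Section 2. The following statements are equivalent.*

(i) *(SMVQEP) has an efficient solution for all bounded linear $T,K$ and all admissible data.*

(ii) *Every two-person game whose costs are bounded bilinear forms on $X\times Y$, and whose strategy sets are nonempty, convex and weakly compact, has an $\varepsilon$-equilibrium for each $\varepsilon>0$.*

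(iii) *Every bounded bilinear form on $X\times Y$ is weakly sequentially continuous.*

*They hold for every Banach space $Y$ if and only if $X$ has the Dunford–Pettis property.*

*Proof.* Under (iii) every pair is balancing, so (i) and (ii) follow from Theorems 3.7 and 4.1. Suppose that a bounded bilinear form $\chi$ is not weakly sequentially continuous. For $e\in C\setminus\{0\}$, the coupling $a=b=\chi e$ has no balancing pair in $C^\#\times C^\#$, so (i) fails. Theorem 4.1(iii), applied to $a=b=\chi$, shows that (ii) fails.

If $(v_n)$ is weakly null and $\chi$ is any bounded bilinear form, then $(\chi(\cdot,v_n))$ is weakly null in $X^*$. So the Dunford–Pettis property implies (iii). For the converse, take $Y=X^*$ and the duality pairing. □

**Example 4.3.** We use standard facts from [1].

(i) The statements of Theorem 4.2 hold whenever $X$ is $L^1[0,1]$ or a space of continuous functions on a compact space, since these spaces have the Dunford–Pettis property.

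(ii) For $X=\ell^p$ and $Y=\ell^q$ with $1<p,q<\infty$, they hold exactly when $1/p+1/q<1$. In that range they follow from Pitt's theorem and Remark 2.3. Outside it, the form $\sum_jx_jy_j$ is bounded and violates (iii).

(iii) For $X=L^p[0,1]$ and $Y=L^q[0,1]$ with $1<p,q<\infty$, they never hold, because both spaces contain complemented copies of $\ell^2$.

### 4.3 Separately continuous games

By Glicksberg's theorem [11], a game with jointly continuous payoffs on compact metric spaces has a mixed equilibrium. Theorem 3.3 shows that separate continuity does not guarantee even approximate equilibria.

**Theorem 4.4.** *There is a two-person game on compact metric spaces, with bounded separately continuous payoffs whose difference is jointly continuous, that has no mixed $\varepsilon$-equilibrium for some $\varepsilon>0$.*

*Proof.* Take the payoffs $\kappa+\varphi$ and $\kappa+\psi$ from (3.1). □

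Mixed strategies are countably additive here. For existence results with finitely additive strategies, see [14].

## References

[1] F. Albiac and N.J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.

[2] C.D. Aliprantis and R. Tourky, *Cones and Duality*, American Mathematical Society, Providence, 2007.

[3] J.P. Aubin and I. Ekeland, *Applied Nonlinear Analysis*, Wiley, New York, 1984.

[4] M. Blagojević and C. Schütte, Topology of the generalized Nash equilibrium problem, arXiv:2507.03753, 2025.

[5] G. Carmona, On the existence of equilibria in discontinuous games: three counterexamples, *Internat. J. Game Theory* 33 (2005) 181–187.

[6] P. Dasgupta and E. Maskin, The existence of equilibrium in discontinuous economic games, I: Theory, *Rev. Econom. Stud.* 53 (1986) 1–26.

[7] M. Fabian, P. Habala, P. Hájek, V. Montesinos and V. Zizler, *Banach Space Theory*, Springer, New York, 2011.

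[8] K. Fan, A minimax inequality and applications, in *Inequalities III*, O. Shisha (ed.), Academic Press, New York, 1972, pp. 103–113.

[9] A.P. Farajzadeh, On the symmetric vector quasi-equilibrium problems, *J. Math. Anal. Appl.* 322 (2006) 1099–1110.

[10] J.Y. Fu, Symmetric vector quasi-equilibrium problems, *J. Math. Anal. Appl.* 285 (2003) 708–713.

[11] I.L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proc. Amer. Math. Soc.* 3 (1952) 170–174.

[12] X.H. Gong, Symmetric strong vector quasi-equilibrium problems, *Math. Meth. Oper. Res.* 65 (2007) 305–314.

[13] Y. Han, X.H. Gong and N.J. Huang, Existence of solutions for symmetric vector set-valued quasi-equilibrium problems with applications, *Pacific J. Optim.* 14 (2018) 31–49.

[14] M.A. Khan, A.P. Pedersen and M.B. Stinchcombe, All games have equilibria, arXiv:2607.15452, 2026.

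[15] D.M. Kreps, Arbitrage and equilibrium in economies with infinitely many commodities, *J. Math. Econom.* 8 (1981) 15–35.

[16] C.K. Li and Y.T. Poon, The joint essential numerical range of operators: convexity and related results, *Studia Math.* 194 (2009) 91–104.

[17] P.K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.* 93 (1985) 633–639.

[18] E. Michael, Continuous selections. I, *Ann. of Math.* 63 (1956) 361–382.

[19] H. Nikaido and K. Isoda, Note on noncooperative convex games, *Pacific J. Math.* 5 (1955) 807–815.

[20] M.A. Noor and W. Oettli, On general nonlinear complementarity problems and quasi-equilibria, *Le Matematiche* 49 (1994) 313–331.

[21] P.J. Reny, On the existence of pure and mixed strategy Nash equilibria in discontinuous games, *Econometrica* 67 (1999) 1029–1056.

[22] L.S. Shapley, Equilibrium points in games with vector payoffs, *Naval Res. Logist. Quart.* 6 (1959) 57–61.

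[23] M. Sion and P. Wolfe, On a game without a value, in *Contributions to the Theory of Games III*, Princeton University Press, Princeton, 1957, pp. 299–306.

[24] J.A. Yan, Caractérisation d'une classe d'ensembles convexes de $L^1$ ou $H^1$, in *Séminaire de Probabilités XIV*, Lecture Notes in Math. 784, Springer, Berlin, 1980, pp. 220–222.
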